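\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A.}[section]
\newtheorem*{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\RN}{\mathcal{R}_N}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Lz}{\mathbb{L}_0}
\DeclareMathOperator{\aco}{aco}

\title{How far a Z-estimation system can be extended:\\ exact conditions for efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Z-estimation system of Hu (2024) derives the limit theory of estimators from five conditions on their estimating functions. Its estimators are generally inefficient. This article determines when other estimating functions could do better. We allow any uniformly bounded family that does not depend on the sample size $N$, any index set and any normed parameter space. Consider the mean of a binary outcome under two-phase sampling, with known selection probabilities bounded away from $0$ and $1$ and a regression function in a ball of a Banach space of bounded functions. Under mild assumptions on the space, a system that is efficient throughout the model exists if and only if the ball is a Donsker class. When the Donsker condition among the five is weakened to Huber's stochastic equicontinuity, such a system exists if and only if the Rademacher complexity of the ball at $L_2$-radius $N^{-1/4}$ tends to zero. For H\"older balls on $[0,1]^d$, both criteria mean smoothness above $d/2$. If the selection probability is also an unknown H\"older function, a system of either kind exists if and only if both smoothness indices exceed $d/2$, although efficient estimators are known once their sum does. Finally, we study the two-sample additive hazards model with continuous hazards between $a$ and $b$. Every system with bounded condition number has a worst-case ratio of variance to efficiency bound of at least $(a+b)^2/(4ab)$, and the Lin--Ying estimator attains this value.
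\end{abstract}

\section{Introduction}

A general limit theorem saves work because its conditions can be checked once and its conclusions used many times. The same conditions also restrict the estimators that the theorem can produce. A methods developer who fails to verify them would like to know whether a better parametrization would succeed or whether none can. This article answers that question for the Z-estimation system of Hu \cite{hu}, which organizes Huber's approach \cite{huber} around five conditions on a possibly infinite family of estimating functions.

The main application of the system is two-phase sampling. Cheap variables are recorded for a whole cohort, and an expensive variable is measured on a subsample. Hu shows that the five conditions survive inverse probability weighting and weight calibration \cite{ds}, and illustrates this with the Lin--Ying estimator \cite{ly} in the additive hazards model. Two limitations are noted there: the estimators may be inefficient, and the parameters must be estimable at the rate $\sqrt N$. Readers are invited to widen the scope of the system.

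There is much room to try. Suppose that a study estimates the prevalence of an expensive binary biomarker. The efficient estimator uses the regression of the biomarker on the phase I variables. One could calibrate on infinitely many functions of these variables, or stack equations for the regression function on the equation for the prevalence. One could also measure the regression function in a norm so weak that it converges at the rate $\sqrt N$. A lower bound for the system has to cover all such devices at once.

Z-theorems for two-phase data were developed by Breslow and Wellner \cite{bw}, Saegusa and Wellner \cite{sw} and Nan and Wellner \cite{nw}. Like the general theory in \cite{andrews,newey,vw}, they give sufficient conditions, typically a Donsker class or a nuisance rate faster than $N^{-1/4}$. Sample splitting avoids Donsker conditions \cite{klaassen,dml}. The known results on the cost of not splitting concern specified estimators. Newey and Robins \cite{nr} isolated an own-observation bias. McGrath and Mukherjee \cite{mm}, whose work is closest to ours, found its exact order for wavelet-based estimators of an expected conditional covariance. Escanciano and Gazzei \cite{eg} give a nuisance estimator that converges faster than $N^{-1/4}$ but violates stochastic equicontinuity. Minimax bounds \cite{rb,rtlv} cover all estimators, and so do not separate Z-estimators from others. Balakrishnan, Kennedy and Wasserman \cite{bkw} bound a different class of procedures, those that treat nuisance estimators as black boxes. An earlier bound that ranges over all norms is due to Dudley \cite{dudley}, for remainders of the composition and inverse operators. To our knowledge, no necessary and sufficient condition for efficiency that ranges over all estimating equations has been given.

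We consider all systems whose estimating functions are uniformly bounded, as in the two-phase theorems of \cite{hu}, and do not depend on $N$. A system is \emph{Donsker-valid} if it satisfies the five conditions. It is \emph{Huber-valid} if the Donsker condition on a neighborhood of the true parameter is replaced by Huber's weaker equicontinuity condition. Our results cover three problems.
\begin{enumerate}
\item \emph{Known selection probabilities}, bounded away from $0$ and $1$. Let the regression function of a binary outcome range over a ball $\U$ of a function space satisfying A.\ref{a:space} and A.\ref{a:dense} below. An efficient Donsker-valid system for the mean exists exactly when $\U$ is Donsker. An efficient Huber-valid system exists exactly when the Rademacher complexity of $\U$ at radius $N^{-1/4}$ vanishes (Theorem \ref{thm:known}).
\item \emph{Unknown selection probabilities.} Let the regression function and the selection probability have H\"older smoothness $\beta_m$ and $\beta_\pi$ on $[0,1]^d$. A system of either kind exists exactly when $\min(\beta_m,\beta_\pi)>d/2$ (Corollary \ref{cor:unknown}). Efficient estimators exist when $\beta_m+\beta_\pi>d/2$ \cite{lmnr}. Thus some $\sqrt N$-estimable parameters lie outside every such system.
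\item \emph{The two-sample additive hazards model.} For H\"older baseline hazards, an efficient system exists exactly when the smoothness exceeds $1/2$ (Theorem \ref{thm:ah}). For continuous hazards in a fixed positive range, no system with bounded condition number has better worst-case relative efficiency than the Lin--Ying system of \cite{hu} (Theorem \ref{thm:minimax}).
\end{enumerate}

Section \ref{sec:system} defines the systems. Section \ref{sec:data} describes the data structures, proves a general lower bound and a matching construction, and applies them to two-phase sampling. Section \ref{sec:example} treats the additive hazards model. Section \ref{sec:discussion} summarizes the results and their limitations.

\section{Z-estimation Systems}\label{sec:system}

\subsection{Parameter as a functional}

Let $O_1,\dots,O_N$ be i.i.d.\ observations from a law $P$ in a model $\mathcal P$, and let $\theta(P)$ be a real parameter. We write $Pf$ for an expectation, $\PN$ for the empirical measure, $\GN=\sqrt N(\PN-P)$, and $\|z\|_H=\sup_{h\in H}|z(h)|$. Convergence in probability is meant in outer probability. The constants $c,C>0$ may change from line to line.

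A \emph{system} consists of
\begin{itemize}
\item a subset $\Lz$ of a normed space, and a continuous linear functional $\ell$ on that space;
\item a set $H$ and uniformly bounded measurable functions $\psi_{\alpha,h}$, $\alpha\in\Lz$, $h\in H$;
\item estimators $\hat\alpha$ with values in $\Lz$.
\end{itemize}
The objects in the first two items depend on neither $N$ nor $P$. The estimator of $\theta$ is $\hat\theta=\ell(\hat\alpha)$. After rescaling the norm we may assume $\|\ell\|\le1$.

The other components of $\alpha$ need not have any meaning in the model. The weighted and calibrated equations of \cite{hu} have this form, with $O$ the observed data and with the calibration multiplier included in $\alpha$.

\subsection{Conditions as components}

The following are the five conditions of \cite{hu}; see also \cite[Theorem 19.26]{vdv}.

\begin{condition}
There is a point $\alpha_P\in\Lz$ with the following properties.
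\begin{itemize}
\item[\rm(1)] $\sup_{\alpha\in\Lz}\|(\PN-P)\psi_\alpha\|_H\to0$ in probability.
\item[\rm(2)] $P\psi_{\alpha_P}=0$, and $\inf\{\|P\psi_\alpha\|_H:\|\alpha-\alpha_P\|\ge\epsilon\}>0$ for each $\epsilon>0$.
\item[\rm(3)] $\{\psi_{\alpha,h}:\|\alpha-\alpha_P\|<\delta,\ h\in H\}$ is $P$-Donsker for some $\delta>0$.
\item[\rm(4)] The map $\alpha\mapsto P\psi_\alpha$ has a Fr\'echet derivative $\dot\Psi_P:\operatorname{lin}\Lz\to l^\infty(H)$ at $\alpha_P$, and $\dot\Psi_P$ is continuously invertible on its range.
\item[\rm(5)] $\sup_hP(\psi_{\alpha,h}-\psi_{\alpha_P,h})^2\to0$ as $\alpha\to\alpha_P$.
\end{itemize}
\end{condition}

We also consider a weaker form of (3), which goes back to \cite{huber}. It asks for a central limit theorem only at the true parameter.
\begin{itemize}
\item[(3$'$)] \emph{The class $\{\psi_{\alpha_P,h}:h\in H\}$ is $P$-Donsker, and for every $\delta_N\to0$,}
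\[
\sup_{\|\alpha-\alpha_P\|\le\delta_N}\frac{\|\GN(\psi_\alpha-\psi_{\alpha_P})\|_H}{1+\sqrt N\|\alpha-\alpha_P\|}\to0\quad\text{\emph{in probability.}}
\]
\end{itemize}

A system is \emph{Donsker-valid} at $P$ if (1)--(5) hold, $\ell(\alpha_P)=\theta(P)$ and $\|\PN\psi_{\hat\alpha}\|_H=o_P(N^{-1/2})$. It is \emph{Huber-valid} at $P$ if the same is true with (3$'$) in place of (3). Since (3) and (5) imply (3$'$), every Donsker-valid system is Huber-valid. For a Huber-valid system, (1) and (2) give consistency, and \cite[Theorem 3.3.1]{vw} gives
\begin{equation}\label{eq:expansion}
\dot\Psi_P\sqrt N(\hat\alpha-\alpha_P)=-\GN\psi_{\alpha_P}+o_P(1).
\end{equation}

The \emph{condition number} $\kappa(P)$ is the least $\kappa$ such that $\|\dot\Psi_P^{-1}\|\le\kappa$ and
\begin{equation}\label{eq:kappa}
\min\{1,\|\alpha-\alpha_P\|\}\le\kappa\,\|P\psi_\alpha\|_H\qquad\text{for all }\alpha\in\Lz .
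\end{equation}
It is finite by (2) and (4). Except in Theorem \ref{thm:minimax}, it may depend on $P$ in any way. If the system is also valid at $P'$, then $P\psi_{\alpha_{P'}}=(P-P')\psi_{\alpha_{P'}}$. Hence \eqref{eq:kappa} shows that
\begin{equation}\label{eq:cont}
\|\alpha_{P'}-\alpha_P\|=O(\|P'-P\|_{TV})\qquad\text{as }\|P'-P\|_{TV}\to0 .
\end{equation}

Let $\aco\F$ denote the $L_2$-closed absolutely convex hull of a class $\F$, and put $K(\alpha)=\aco\{\psi_{\alpha,h}:h\in H\}$. The next lemma locates the influence function of a system. Its proof is in Appendix A.

\begin{lemma}\label{lem:if}
If a system is Huber-valid at $P$, then $\sqrt N\{\hat\theta-\theta(P)\}=\GN\phi_P+o_P(1)$ for a function
\[
\phi_P\in\kappa(P)K(\alpha_P).
\]
Suppose it is also Huber-valid along a path with $dP_\epsilon/dP=1+\epsilon S+o(\epsilon)$ in $L_1(P)$, where $S$ is bounded. Then $\theta(P_\epsilon)-\theta(P)=\epsilon P(S\phi_P)+o(\epsilon)$.
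\end{lemma}

In each model below, the efficient influence function $\phi_P^*$ lies in the closed span of such scores $S$. For a system valid throughout the model, the lemma therefore gives $P\phi_P^2=P\phi_P^{*2}+P(\phi_P-\phi_P^*)^2$. We call the system \emph{efficient} at $P$ if its asymptotic variance equals $P\phi_P^{*2}$, that is, if $\phi_P=\phi_P^*$.

\section{Data Structures and Assumptions}\label{sec:data}

Let $G$ be a probability measure on a space $\mathcal V$. The nuisance function will range over a ball in a space $\B$ of functions on $\mathcal V$. We write $\U$ and $\U^\circ$ for the closed and open unit balls of $\B$.

\begin{assumption}\label{a:space}
$\B$ is a Banach space of measurable functions with $\|u\|_\infty\le\|u\|_\B$. There is a countable subset of $\U$ such that every $u\in\U$ is the pointwise limit of a sequence from it.
\end{assumption}

\begin{assumption}\label{a:dense}
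$\B$ is dense in $L_2(G)$.
\end{assumption}

Examples are the H\"older spaces $C^\beta[0,1]^d$ of \cite[Section 2.7.1]{vw}, the space $C[0,1]$, and the right-continuous functions of bounded variation on $[0,1]$.

\textbf{With two-phase sampling}, we observe $O=(V,R,RY)$. Here $V\in\mathcal V$ is the phase I variable, $Y\in\{0,1\}$ is the expensive outcome, and the selection indicator $R$ is independent of $Y$ given $V$. Write $m(V)=E(Y\mid V)$ and $\pi(V)=E(R\mid V)$. The parameter is $\theta=EY$. The law of $V$ has an unknown density $g$ with respect to $G$, subject to $\|g-1\|_\infty<1/2$. For a function $u$, put $m_u=\frac12+\frac14u$.

\textbf{When the selection probability is known}, the model $\mathcal P_1$ consists of all such laws with $\pi=\pi_0$ and $m=m_u$, $u\in\U^\circ$. We assume the following.

\begin{assumption}\label{a:design}
$\sigma\le\pi_0\le1-\sigma$ for some $\sigma>0$.
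\end{assumption}

\textbf{When the selection probability is unknown}, we take $G$ uniform on $[0,1]^d$. The model $\mathcal P_2$ consists of all such laws with $m=m_u$ and $\pi=\frac12+\frac14v$, where $\|u\|_{C^{\beta_m}}<1$ and $\|v\|_{C^{\beta_\pi}}<1$ for given $\beta_m,\beta_\pi>0$.

In both models the efficient influence function is $\varphi_P-\theta(P)$ \cite{rrz}, where
\begin{equation}\label{eq:aipw}
\varphi_P=m(V)+\frac{R}{\pi(V)}\{Y-m(V)\}.
\end{equation}
Linear perturbations of $g$ and $m$ have bounded scores. By A.\ref{a:dense}, their closed span contains $m-\theta$ and $R(Y-m)/\pi$. In $\mathcal P_2$ we may also perturb $\pi$, and the closed span is then the space of all mean-zero functions.

\subsection{Theoretical Tools}

Let $\varepsilon_1,\varepsilon_2,\dots$ be random signs independent of the data. The Rademacher complexity of a class $\F$ is
\[
\RN(\F)=\sup_{\F'\subset\F\text{ finite}}E\max_{f\in\F'}\Big|\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_if(O_i)\Big| .
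\]
Put $\U(r)=\{u\in\U:\|u\|_{2}\le r\}$, where $\|\cdot\|_2$ is the $L_2(G)$ norm. By convexity, $\U(Cr)\subset C\,\U(r)$ for $C\ge1$. We say that $\U$ satisfies the \emph{quarter condition} if, for samples from $G$,
\begin{equation}\label{eq:Q}
\RN\big(\U(N^{-1/4})\big)\to0 .\tag{Q}
\end{equation}

We use the following standard facts about uniformly bounded classes. Constants may depend on the bound.
\begin{itemize}
\item[(R1)] $\RN$ is subadditive over sums of classes, $\RN(\aco\F)=\RN(\F)$, and $\sqrt N\RN(\F)$ is nondecreasing in $N$. For countable $\F$, symmetrization \cite[Section 2.3]{vw} gives
\[
\tfrac12E\|\GN\|_\F\le\RN(\F)\le2E\|\GN\|_\F+\sup_{f\in\F}|Pf| .
\]
\item[(R2)] If $|f_i|\le|g_i|$ and $|f_i-f_j|\le|g_i-g_j|$ pointwise for all indices $i,j$, then $\RN\{f_i\}\le2\RN\{g_i\}$ \cite[Theorem 4.12]{lt}.
\item[(R3)] Let $\|f\|_2\le r$ on $\F$. If $\F$ is finite and $x\ge\log(1+|\F|)$, then $\RN(\F)\le C(r\sqrt x+x/\sqrt N)$ \cite[Lemma 19.33]{vdv}. If $\F$ is countable and $x>0$, then $\|\GN\|_\F\le C\{\RN(\F)+r\sqrt x+x/\sqrt N\}$ with probability at least $1-e^{-x}$ \cite{bousquet}.
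\item[(R4)] If $\F$ is Donsker, then $\aco\F$ is compact in $L_2$, and $\RN\{f\in\aco\F:\|f\|_2\le r_N\}\to0$ whenever $r_N\to0$. Under A.\ref{a:space}, $\U$ is Donsker if and only if it is totally bounded in $L_2$ and $\RN(\U(r_N))\to0$ whenever $r_N\to0$ \cite[Corollary 2.3.12 and Theorem 2.10.3]{vw}.
\item[(R5)] If $G'\le CG$, then $\RN^{G'}(\F)\le C'\mathcal R^G_{kN}(\F)$ for constants $C'$ and $k$. Indeed, $G$ is a mixture with $G'$ as a component. For large $k$, a sample of size $kN$ contains $N$ draws from that component with probability at least $1/2$, and deleting terms decreases a Rademacher average.
\end{itemize}
By (R4), a Donsker ball satisfies \eqref{eq:Q}. By (R5), both properties pass from $G$ to any law $G'\le CG$ that induces an equivalent $L_2$ norm on $\B$.

Our first tool is the lower bound. Recall that a set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, $\U^\circ$ is not meagre in $\B$.

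\begin{theorem}[Lower bound]\label{thm:lower}
Suppose A.\ref{a:space} holds. Let $V$ be a function of $O$ with law $G$ under $P_*$, and let
\[
dP_u=\{1+s(O)u(V)\}\,dP_*,\qquad\text{where }\sup|s|<1\text{ and }E_*(s\mid V)=0 .
\]
Let $\phi_u^*=\zeta_u\Phi_u+\nu_u$, where the numbers $\zeta_u$, $1/\zeta_u$ and $\nu_u$ are bounded and continuous in $u\in\U$. Assume that the functions $\Phi_u$ are uniformly bounded and that, for an event $A$ with $P_*(A\mid V)\ge c$,
\begin{equation}\label{eq:bilip}
c\,1_A|u(V)-u'(V)|\le|\Phi_u-\Phi_{u'}|\le C|u(V)-u'(V)| .
\end{equation}
Suppose a system is Huber-valid at every $P_u$, $u\in\U^\circ$, and the set $\{u\in\U^\circ:\phi_{P_u}=\phi_u^*\}$ is not meagre. Then $\U$ satisfies \eqref{eq:Q}. If the system is Donsker-valid at every $P_u$, $u\in\U^\circ$, then $\U$ is $G$-Donsker.
\end{theorem}

\begin{proof}
The norms of the spaces $L_2(P_u)$ are uniformly equivalent, and $V$ has law $G$ under every $P_u$. Write $\alpha_u=\alpha_{P_u}$.

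\emph{A ball on which the constants are uniform.} For some integer $n$, the closure of the set $\{u:\phi_{P_u}=\phi^*_u,\ \kappa(P_u)\le n\}$ contains a ball $u_0+\tau\U\subset\U^\circ$ with $0<\tau<1$. Put $\bar\alpha=\alpha_{u_0}$. We claim that every $u$ in this ball satisfies
\begin{equation}\label{eq:uniform}
\min\{1,\|\alpha_u-\bar\alpha\|\}\le n\|P_u\psi_{\bar\alpha}\|_H,\qquad\phi_u^*\in nK(\alpha_u).
\end{equation}
Take $u_k\to u$ from the set just described. Both statements hold for $u_k$, by \eqref{eq:kappa} and Lemma \ref{lem:if}. By \eqref{eq:cont}, $\alpha_{u_k}\to\alpha_u$, so the first statement passes to the limit. By (5) at $P_u$, the distance from $\phi^*_{u_k}$ to the closed set $nK(\alpha_u)$ tends to zero. Since $\phi^*_{u_k}\to\phi_u^*$, the second statement follows.

From now on we sample from $P_{u_0}$. Let $f_h=E_*(s\psi_{\bar\alpha,h}\mid V)$, and define a seminorm on $L_2(G)$ by $|v|_*=\sup_h|\langle v,f_h\rangle|$. Because $P_{u_0}\psi_{\bar\alpha}=0$,
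\begin{equation}\label{eq:seminorm}
\|P_{u_0+\tau v}\psi_{\bar\alpha}\|_H=\tau|v|_*,\qquad v\in\U .
\end{equation}
We also have, for every $\mathcal W\subset\U$,
\begin{equation}\label{eq:extract}
\RN(\mathcal W)\le C\,\RN\{\Phi_{u_0+\tau w}-\Phi_{u_0}:w\in\mathcal W\}.
\end{equation}
To see this, note that \eqref{eq:bilip} and (R2) bound $\RN\{1_Aw(V)\}$ by the right side. Jensen's inequality, conditionally on the $V_i$ and $\varepsilon_i$, replaces $1_A$ by $P_{u_0}(A\mid V)$. This factor is bounded away from zero, so (R2) removes it.

\emph{Functions with small seminorm.} Define
\begin{align*}
\mathcal W_N&=\{w\in\U(N^{-1/4}):|w|_*\le N^{-1/2}\},\\
\mathcal D_N&=\{\psi_{\alpha,h}-\psi_{\bar\alpha,h}:\|\alpha-\bar\alpha\|\le nN^{-1/2},\ h\in H\}.
\end{align*}
The $L_2$ radius of $\mathcal D_N$ tends to zero by (5), and $\|\GN\|_{\mathcal D_N}\to0$ in probability by (3$'$). For any finite subclasses $\mathcal D_N'$, the variables $\|\GN\|_{\mathcal D'_N}$ have bounded variances by the Efron--Stein inequality. As they tend to zero in probability, they are bounded in $L_2$, and their means tend to zero. Hence $\RN(\mathcal D_N)\to0$ by (R1).

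Let $N>n^2$, $w\in\mathcal W_N$ and $u=u_0+\tau w$. By \eqref{eq:uniform} and \eqref{eq:seminorm}, $\|\alpha_u-\bar\alpha\|\le nN^{-1/2}$. Therefore $K(\alpha_u)\subset K(\bar\alpha)+\aco\mathcal D_N$, the sum being closed because $K(\bar\alpha)$ is compact. The second part of \eqref{eq:uniform} now gives
\[
\Phi_u-\Phi_{u_0}=k_w+d_w,\qquad k_w\in C\aco\big(\{\psi_{\bar\alpha,h}:h\in H\}\cup\{1,\Phi_{u_0}\}\big),\quad d_w\in C\aco\mathcal D_N .
\]
Both $\Phi_u-\Phi_{u_0}$ and $d_w$ tend to zero in $L_2$ uniformly in $w$, so $k_w$ does too. The functions $k_w$ lie in the hull of a fixed Donsker class. By (R1), (R4) and \eqref{eq:extract},
\begin{equation}\label{eq:small}
\RN(\mathcal W_N)\to0 .
\end{equation}

\emph{A covering argument.} Let $W$ be the isonormal Gaussian process on $L_2(G)$. For $\mathcal T\subset L_2(G)$, let $\gamma(\mathcal T)$ be the supremum of $E\max_f|W(f)|$ over finite subsets of $\mathcal T$. The dual Sudakov inequality (\cite{pt}; \cite[Section 3.3]{lt}) states that the unit ball can be partitioned into at most $\exp\{C\gamma(\mathcal T)^2/\epsilon^2\}$ sets of diameter at most $\epsilon$ for the seminorm $\sup_{f\in\mathcal T}|\langle\cdot,f\rangle|$. The bound is dimension-free, so it holds in $L_2(G)$. We apply it to
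\[
\mathcal T_\eta=\{f_h-f_{h'}:\|\psi_{\bar\alpha,h}-\psi_{\bar\alpha,h'}\|_2\le\eta\}.
\]
The map $\psi\mapsto E_*(s\psi\mid V)$ is linear and bounded on $L_2$. The functions $\psi_{\bar\alpha,h}$ have mean zero and form a Donsker class, so their Gaussian limit has bounded, uniformly continuous paths. The Sudakov--Fernique comparison thus gives $\gamma(\mathcal T_\eta)\to0$ as $\eta\to0$.

Let $\psi_{\bar\alpha,h_1},\dots,\psi_{\bar\alpha,h_k}$ be an $\eta$-net of this class. Then
\[
|v|_*\le\max_{j\le k}|\langle v,f_{h_j}\rangle|+\sup_{f\in\mathcal T_\eta}|\langle v,f\rangle| .
\]
So for $\epsilon\le1$ the unit ball splits into at most $(C/\epsilon)^k\exp\{C\gamma(\mathcal T_\eta)^2/\epsilon^2\}$ sets of $|\cdot|_*$-diameter at most $\epsilon$. Since $\eta$ is arbitrary, $\exp\{o(\epsilon^{-2})\}$ sets suffice as $\epsilon\to0$.

Take $\epsilon=N^{-1/4}$ and scale the ball by $N^{-1/4}$. This splits $\U(N^{-1/4})$ into $\exp\{o(\sqrt N)\}$ sets of $|\cdot|_*$-diameter at most $N^{-1/2}$. Let $\mathcal C_N$ contain one point of each. Because $\U$ is convex and symmetric,
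\[
\U(N^{-1/4})\subset\mathcal C_N+2\mathcal W_N .
\]
By (R3), with $r=N^{-1/4}$ and $x=o(\sqrt N)$, we have $\RN(\mathcal C_N)\to0$. Together with \eqref{eq:small}, this proves \eqref{eq:Q}.

\emph{The Donsker-valid case.} Decrease $\tau$ until $\|\alpha_u-\bar\alpha\|<\delta$ on $u_0+\tau\U$, with $\delta$ as in (3) at $P_{u_0}$. By \eqref{eq:uniform}, all functions $\Phi_u-\Phi_{u_0}$ then lie in a multiple of the hull of one Donsker class. By (R4) and \eqref{eq:extract}, $\RN(\U(r_N))\to0$ whenever $r_N\to0$. The hull is compact, so the lower bound in \eqref{eq:bilip} shows that $\U$ is totally bounded. Hence $\U$ is Donsker by (R4).
\end{proof}

Our second tool builds a system with prescribed influence functions. It writes a one-step estimator, started at a minimum distance estimator in the sense of \cite{yatracos}, as the solution of fixed estimating equations.

\begin{theorem}[Construction]\label{thm:construct}
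Let $\{\varphi_P:P\in\mathcal P\}$ be uniformly bounded functions with $P\varphi_P=\theta(P)$. Let $\F$ be a uniformly bounded class that is Donsker under every $P\in\mathcal P$. Suppose that for each $P\in\mathcal P$, as $\|P'-P\|_\F\to0$ with $P'\in\mathcal P$,
\begin{equation}\label{eq:remainder}
P\varphi_{P'}-\theta(P)=o(\|P'-P\|_\F),\qquad P(\varphi_{P'}-\varphi_P)^2\to0,
\end{equation}
both left sides being zero when $\|P'-P\|_\F=0$.
\begin{itemize}
\item[\rm(a)] If $\{\varphi_{P'}:P'\in\mathcal P\}$ is Donsker under every $P\in\mathcal P$, then there is a system that is Donsker-valid on $\mathcal P$, with $\phi_P=\varphi_P-\theta(P)$.
\item[\rm(b)] There is a Huber-valid system with these influence functions if, under every $P\in\mathcal P$,
\[
\sup_{P'\in\mathcal P}\frac{|\GN(\varphi_{P'}-\varphi_P)|}{1+\sqrt N\|P'-P\|_\F}\to0\quad\text{in probability.}
\]
\end{itemize}
\end{theorem}

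\begin{proof}
Let $M$ bound all the functions, and regard probability measures as elements of $l^\infty(\F)$. Call $\mu\in l^\infty(\F)$ admissible if $\|\mu\|_\F\le M$ and some $P_\mu\in\mathcal P$ satisfies
\[
\|P_\mu-\mu\|_\F\le2\inf_{P'\in\mathcal P}\|P'-\mu\|_\F .
\]
Fix one such $P_\mu$ for each admissible $\mu$. Then
\begin{equation}\label{eq:three}
\|P_\mu-P\|_\F\le3\|\mu-P\|_\F\qquad\text{for all }P\in\mathcal P .
\end{equation}
Members of $\mathcal P$ are admissible, and so are points of norm at most $M$ at positive distance from $\mathcal P$. Hence admissible points are dense in the ball of radius $M$.

Let $H$ consist of $\F$ and one more index $\circ$. Let $\Lz\subset l^\infty(H)$ be the set of pairs $\alpha=(\vartheta,\mu)$ with $|\vartheta|\le M$ and $\mu$ admissible. Put
\[
\ell(\alpha)=\vartheta,\qquad\psi_{\alpha,\circ}=\varphi_{P_\mu}-\vartheta,\qquad\psi_{\alpha,f}=f-\mu(f)\quad(f\in\F).
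\]
Take an admissible $\hat\mu$ within $1/N$ of $\PN$, and let $\hat\vartheta=\PN\varphi_{P_{\hat\mu}}$. Then $\|\PN\psi_{\hat\alpha}\|_H\le1/N$.

Fix $P$ and let $\alpha_P=(\theta(P),P)$. By \eqref{eq:remainder} and \eqref{eq:three}, $\psi_{\alpha_P,\circ}=\varphi_P-\theta(P)$ almost surely, condition (5) holds, and
\[
P\psi_\alpha=-(\alpha-\alpha_P)+\big(o(\|\mu-P\|_\F),\,0\big).
\]
This is (4), with $\dot\Psi_P$ equal to minus the identity. It also gives (2): if $P\psi_\alpha\to0$, then $\mu\to P$, and hence $\vartheta\to\theta(P)$.

In case (a), the whole class $\{\psi_{\alpha,h}\}$ is Donsker, which gives (1) and (3). In case (b), the only nonzero coordinate of $\GN(\psi_\alpha-\psi_{\alpha_P})$ is $\GN(\varphi_{P_\mu}-\varphi_P)$, so (3$'$) follows from \eqref{eq:three}. Since $\|P'-P\|_\F\le2M$, the hypothesis of (b) also gives (1). The influence function is read from \eqref{eq:expansion}.
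\end{proof}

\subsection{Asymptotic Results}

Two lemmas connect these tools to two-phase sampling. Both are proved in Appendix A.

\begin{lemma}\label{lem:norm}
Suppose A.\ref{a:space}--A.\ref{a:design} and \eqref{eq:Q} hold. There is a uniformly bounded class $\F$, Donsker under every $P\in\mathcal P_1$, such that
\[
\|m'-m\|_2^2\le C\|P'-P\|_\F
\]
for all $P,P'\in\mathcal P_1$, where $m$ and $m'$ are their regression functions.
\end{lemma}

\begin{lemma}\label{lem:holder}
Let $G$ be uniform on $[0,1]^d$. The unit ball of $C^\beta[0,1]^d$ is Donsker if $\beta>d/2$, and it fails \eqref{eq:Q} if $\beta\le d/2$. For $d=1$, there is a space satisfying A.\ref{a:space} and A.\ref{a:dense} whose unit ball satisfies \eqref{eq:Q} but is not Donsker.
\end{lemma}

\begin{theorem}[Known selection probabilities]\label{thm:known}
Suppose A.\ref{a:space}--A.\ref{a:design} hold.
\begin{itemize}
\item[\rm(i)] A system that is Huber-valid and efficient at every $P\in\mathcal P_1$ exists if and only if $\U$ satisfies \eqref{eq:Q}.
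\item[\rm(ii)] A system that is Donsker-valid and efficient at every $P\in\mathcal P_1$ exists if and only if $\U$ is $G$-Donsker.
\end{itemize}
If the condition in {\rm(i)} or {\rm(ii)} fails, then any system valid on $\mathcal P_1$ in the corresponding sense is efficient at the law with $g=1$ and $m=m_u$ only for a meagre set of $u$.
\end{theorem}

\begin{proof}
Let $P_u$ have $g=1$ and $m=m_u$, and let $P_*$ be the law with $u=0$. Then $dP_u/dP_*=1+su(V)$ with $s=R(2Y-1)/2$. Take $\Phi_u=\varphi_{P_u}$, $\zeta_u=1$ and $\nu_u=-\theta(P_u)$. By \eqref{eq:aipw},
\[
\Phi_u-\Phi_{u'}=\tfrac14(1-R/\pi_0)(u-u').
\]
So \eqref{eq:bilip} holds with $A=\{R=0\}$. Theorem \ref{thm:lower} gives the last assertion, and with it the necessity in (i) and (ii).

For sufficiency, assume \eqref{eq:Q} and take $\F$ from Lemma \ref{lem:norm}. Since $\pi_0$ is known, $P\varphi_{P'}=\theta(P)$ for all $P,P'\in\mathcal P_1$. Moreover,
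\[
\varphi_{P'}-\varphi_P=\tfrac12(1-R/\pi_0)v,\qquad v=2(m'-m)\in\U,\qquad\|P'-P\|_\F\ge c\|v\|_2^2 .
\]
Thus \eqref{eq:remainder} holds. Put $x=N^{1/4}\|v\|_2$. Then $v/\max(1,x)\in\U(N^{-1/4})$, and $\max(1,x)/(1+cx^2)$ is bounded. Hence the supremum in Theorem \ref{thm:construct}(b) is at most
\[
C\sup_{v\in\U(N^{-1/4})}\big|\GN\{(1-R/\pi_0)v\}\big| .
\]
By A.\ref{a:space}, this is bounded by the supremum over a countable subset of $\U(2N^{-1/4})$. Its mean tends to zero by (R1), (R2), (R5) and \eqref{eq:Q}. This proves (i).

If $\U$ is Donsker, then \eqref{eq:Q} holds, so \eqref{eq:remainder} holds as above. By (R5), $\U$ is Donsker under every $P\in\mathcal P_1$. So is $\{\varphi_{P'}\}$, because multiplication by a fixed bounded function preserves bounded Donsker classes \cite[Example 2.10.10]{vw}. Theorem \ref{thm:construct}(a) proves (ii).
\end{proof}

\begin{remark}
The rate $N^{-1/4}$ usually enters semiparametric theory through a second-order bias \cite{newey}. There is no such bias in $\mathcal P_1$, because $P\varphi_{P'}=\theta(P)$. Cross-fitting \eqref{eq:aipw} with any bounded $L_2$-consistent estimator of $m$ is efficient, whatever the space $\B$. The quarter condition is therefore a cost of the method of proof. By Lemma \ref{lem:holder}, weakening (3) to (3$'$) does enlarge the scope of the method, but it adds no H\"older class.
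\end{remark}

\begin{corollary}[Unknown selection probabilities]\label{cor:unknown}
If $\min(\beta_m,\beta_\pi)\le d/2$, no system for $\theta$ is Huber-valid at every $P\in\mathcal P_2$. If $\min(\beta_m,\beta_\pi)>d/2$, some system is Donsker-valid and efficient at every $P\in\mathcal P_2$.
\end{corollary}

\begin{proof}
In $\mathcal P_2$ the bounded scores span a dense subspace of the mean-zero functions. By Lemma \ref{lem:if}, a system that is Huber-valid on $\mathcal P_2$ must have $\phi_P=\varphi_P-\theta(P)$ everywhere. The submodel $g=1$, $\pi=\frac12$ is the one used in the proof of Theorem \ref{thm:known}. So Theorem \ref{thm:lower} and Lemma \ref{lem:holder} give $\beta_m>d/2$. Next take the submodel $g=1$, $m=\frac12$, $\pi=\frac12+\frac14v$. Theorem \ref{thm:lower} applies with
\[
s=R-\tfrac12,\qquad\Phi_v=R(Y-\tfrac12)/\pi,\qquad\zeta_v=1,\qquad\nu_v=0,\qquad A=\{R=1\},
\]
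and gives $\beta_\pi>d/2$.

Conversely, choose $\beta$ with $d/2<\beta<\min(\beta_m,\beta_\pi)$. Let $\F$ consist of the functions $f(V)$, $Rf(V)$ and $RYf(V)$ with $\|f\|_{C^\beta}\le1$. Both $\F$ and $\{\varphi_{P'}\}$ are Donsker under every $P\in\mathcal P_2$ \cite[Section 2.10]{vw}. Conditioning on $V$ shows that
\begin{align*}
P\{R(m'-m)^2\}&=(P'-P)\{R(Y-m')(m'-m)\},\\
P(\pi'-\pi)^2&=(P'-P)\{(R-\pi')(\pi'-\pi)\}.
\end{align*}
Multiplication is bounded on $C^\beta$, so
\[
\|m'-m\|_2^2+\|\pi'-\pi\|_2^2\le C\|P'-P\|_\F\big(\|m'-m\|_{C^\beta}+\|\pi'-\pi\|_{C^\beta}\big).
\]
The last factor is bounded, so the left side tends to zero with $\|P'-P\|_\F$. Bounded sets of $C^{\beta_m}$ and $C^{\beta_\pi}$ are relatively compact in $C^\beta$, so the last factor then tends to zero as well. Hence the left side is $o(\|P'-P\|_\F)$. Since $P\varphi_{P'}-\theta(P)=P\{(m'-m)(1-\pi/\pi')\}$, condition \eqref{eq:remainder} holds, and Theorem \ref{thm:construct}(a) applies.
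\end{proof}

\section{An example}\label{sec:example}

We now ask how much the additive hazards estimator of \cite{ly,hu} can be improved by changing its estimating functions. The obstruction is already present for two groups and complete data.

\subsection*{Step 1: Define the Model}

We observe $O=(T,\Delta,Z)$, where $Z\in\{0,1\}$, $T$ is the smaller of a failure time and a censoring time, and $\Delta$ indicates failure. The censoring time is at most $1$ and is independent of the failure time given $Z$. The hazard in group $z$ is
\[
\lambda_z(t)=\lambda(t)+z\theta,\qquad0\le t\le1 .
\]
Put $y_z(t)=P(Z=z,T\ge t)$. Fix $0<a<b$, let $\bar\lambda=(a+b)/2$ and $\rho=(b-a)/2$, and fix $0<\sigma<e^{-2\bar\lambda}/2$. Let $\B$ satisfy A.\ref{a:space} and A.\ref{a:dense} with $G$ uniform on $[0,1]$. The model $\mathcal P_3$ consists of the laws with
\[
\lambda=\bar\lambda+\rho u,\quad u\in\U^\circ,\qquad\|\lambda_1-\bar\lambda\|_\infty<\rho,\qquad y_0(1)>\sigma,\quad y_1(1)>\sigma .
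\]
Thus both hazards lie between $a$ and $b$. The law of $Z$ and the censoring time is otherwise unrestricted. Integrals without limits are over $[0,1]$.

\subsection*{Step 2: Compute the Influence Functions}

For a bounded weight $w$ with $\int w=1$, let
\begin{equation}\label{eq:phiw}
\phi_w=(2Z-1)\Big\{\Delta\frac{w(T)}{y_Z(T)}-\int_0^T\frac{w\lambda_Z}{y_Z}\,dt\Big\}.
\end{equation}
This is a martingale integral with variance $\int w^2\Sigma$, where $\Sigma=\lambda_0/y_0+\lambda_1/y_1$. The Lin--Ying estimator has the influence function $\phi_w$ with $w$ proportional to $1/\Sigma_0$, where $\Sigma_0=1/y_0+1/y_1$. The efficient influence function has $w$ proportional to $1/\Sigma$, and its variance is $1/\int\Sigma^{-1}$ \cite{ly,ms}.

To verify the last statement, perturb $\lambda_z$ by $\epsilon(v+\xi z)$, with $v\in\B$ and $\xi\in\mathbb R$, and keep the censoring fixed. The score is
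\begin{equation}\label{eq:score}
\Delta\frac{v(T)+\xi Z}{\lambda_Z(T)}-\int_0^T(v+\xi Z)\,dt ,
\end{equation}
and its covariance with every $\phi_w$ is $\xi$. When $w\Sigma$ is constant, $\phi_w$ has the form \eqref{eq:score} with $v=-w\lambda_0/y_0$ and $\xi=w\Sigma$. By A.\ref{a:dense}, it then lies in the closed span of the scores.

Both lower bounds use the following submodel $\{P_u\}$. Let $\theta=0$, $P_u(Z=1)=1/2$ and $\lambda=\bar\lambda+\rho u$. In both groups, let the censoring hazard on $[0,1)$ be $\bar\lambda-\rho u$. The total hazard does not depend on $u$, so $y_0=y_1=y$ with $y(t)=e^{-2\bar\lambda t}/2$. Writing $P_*$ for the law with $u=0$, we obtain
\begin{equation}\label{eq:submodel}
\frac{dP_u}{dP_*}=1+\frac\rho{\bar\lambda}(2\Delta-1)1\{T<1\}u(T),\qquad
\phi^*_{P_u}=\frac{2Z-1}{\int y/\lambda}\Big\{\frac\Delta{\lambda(T)}-T\Big\}.
\end{equation}
The efficiency bound at $P_u$ is $2/\int(y/\lambda)$.

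\subsection*{Step 3: Decide When an Efficient System Exists}

\begin{theorem}\label{thm:ah}
A system for $\theta$ that is Donsker-valid and efficient at every $P\in\mathcal P_3$ exists if and only if $\U$ is Donsker for the uniform law. A Huber-valid one exists only if $\U$ satisfies \eqref{eq:Q}. In particular, for $\B=C^\beta[0,1]$, an efficient system of either kind exists if and only if $\beta>1/2$.
\end{theorem}

\begin{proof}
For necessity, let $V=T$ if $T<1$. If $T=1$, let $V$ be an extra point at which every $u$ is defined to be zero. By \eqref{eq:submodel}, Theorem \ref{thm:lower} applies with
\[
\Phi_u=(2Z-1)\{\Delta/\lambda(T)-T\},\quad\zeta_u=1\Big/\!\int(y/\lambda),\quad\nu_u=0,\quad A=\{\Delta=1\}\cup\{T=1\}.
\]
On $[0,1)$ the law of $V$ has a density bounded above and away from zero. So (R5) transfers the conclusions to the uniform law.

For sufficiency, let $\U$ be Donsker and put $\varphi_P=\theta(P)+\phi_P^*$. Under any $P\in\mathcal P_3$, the density of $T$ given $\Delta=1$ is bounded above and away from zero. Conditioning on the $\Delta_i$ and using (R1), (R4) and (R5) shows that $\{\Delta u(T):u\in\U\}$ is $P$-Donsker. Fix the value of $Z$. On $\{\Delta=1\}$, the first term of \eqref{eq:phiw} is a Lipschitz function of $\lambda_0(T)$, $\lambda_1(T)$, the monotone functions $y_0(T)$ and $y_1(T)$, and the constant $\int\Sigma^{-1}$. The second term is a bounded monotone function of $T$. Hence $\{\varphi_{P'}\}$ is $P$-Donsker \cite[Theorems 2.7.5 and 2.10.6]{vw}.

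Let $\F$ consist of the indicators of $\{Z=z,T\ge t\}$ and $\{Z=z,\Delta=1,T\le t\}$. Suppose $\|P'-P\|_\F\to0$, and mark the quantities belonging to $P'$ with primes. Then $y_z'\to y_z$ uniformly, and the bounded functions $y'_z\lambda_z'$ converge weakly in $L_2[0,1]$ to $y_z\lambda_z$. So $\lambda_z'\to\lambda_z$ weakly, and $\theta'\to\theta$. Since $\U$ is totally bounded, $\lambda'_z\to\lambda_z$ in $L_2$. It follows that $\varphi_{P'}\to\varphi_P$ in $L_2(P)$. Finally, \eqref{eq:phiw} and $\int w'=1$ give
\[
P\varphi_{P'}-\theta(P)=\sum_{z=0}^1(2z-1)\int w'\Big(\frac{y_z}{y_z'}-1\Big)(\lambda_z-\lambda_z')=o(\|P'-P\|_\F).
\]
Theorem \ref{thm:construct}(a) provides the system. The H\"older case follows from Lemma \ref{lem:holder}.
\end{proof}

\subsection*{Step 4: Compute the Unavoidable Loss}

For hazards that are only continuous, we can find the exact price of staying within the system.

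\begin{theorem}\label{thm:minimax}
Let $\B=C[0,1]$. If a system for $\theta$ is Huber-valid on $\mathcal P_3$ and $\sup_{P\in\mathcal P_3}\kappa(P)<\infty$, then
\[
\sup_{P\in\mathcal P_3}\frac{P\phi_P^2}{P\phi_P^{*2}}\ \ge\ \frac{(a+b)^2}{4ab}.
\]
The Lin--Ying system of \cite{hu} is Donsker-valid on $\mathcal P_3$, has bounded condition number, and attains equality.
\end{theorem}

\begin{proof}
We use rapidly oscillating alternatives, as in \cite{rb}. Let $\omega$ be continuous with period $1$, $\int\omega=0$ and $\|\omega\|_\infty<1$. Let $P_k$ be the member of the submodel \eqref{eq:submodel} with $u(t)=\omega(kt)$, and let $\lambda^{(k)}$ be its hazard. The densities $dP_k/dP_*$ are uniformly bounded. By the Riemann--Lebesgue lemma for periodic functions, $P_kf\to P_*f$ for every $f\in L_1(P_*)$.

Write $\alpha_*=\alpha_{P_*}$. The class $\{\psi_{\alpha_*,h}\}$ is totally bounded in $L_2(P_*)$, so $\|P_k\psi_{\alpha_*}\|_H\to0$. Let $\bar\kappa$ bound the condition numbers. Then \eqref{eq:kappa} at $P_k$ gives $\alpha_{P_k}\to\alpha_*$. By Lemma \ref{lem:if} and (5), the distance from $\phi_{P_k}$ to the compact set $\bar\kappa K(\alpha_*)$ tends to zero. Along a subsequence, $\phi_{P_k}$ therefore converges in $L_2(P_*)$ to some $\phi$, and $P_k\phi_{P_k}^2\to P_*\phi^2$.

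Perturb the hazards of $P_k$ by $\epsilon(z-\frac12)$. By \eqref{eq:score}, the score is
\[
S_k=(Z-\tfrac12)\{\Delta/\lambda^{(k)}(T)-T\},
\]
and Lemma \ref{lem:if} gives $P_k(S_k\phi_{P_k})=1$. By \eqref{eq:submodel},
\[
S_k\frac{dP_k}{dP_*}=(Z-\tfrac12)\Big\{\frac\Delta{\bar\lambda}-T\frac{dP_k}{dP_*}\Big\}\ \longrightarrow\ S_*=(Z-\tfrac12)\Big\{\frac\Delta{\bar\lambda}-T\Big\}
\]
weakly in $L_2(P_*)$. Hence $P_*(S_*\phi)=1$, and the Cauchy--Schwarz inequality gives
\[
P_*\phi^2\ge1/P_*S_*^2=2\bar\lambda\Big/\!\int y .
\]
The efficiency bound at $P_k$ is $2/\int(y/\lambda^{(k)})$, which tends to $2/\{\int y\int(\bar\lambda+\rho\omega)^{-1}\}$. So the supremum in the theorem is at least $\bar\lambda\int(\bar\lambda+\rho\omega)^{-1}$. As $\omega$ approaches a square wave with values $\pm1$, this tends to $\bar\lambda(a^{-1}+b^{-1})/2=(a+b)^2/(4ab)$.

For the Lin--Ying weight $w$, put $r=\Sigma/\Sigma_0$, which takes values in $[a,b]$. The variance ratio is
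\[
\int w^2\Sigma\int\Sigma^{-1}=\int wr\int\frac wr .
\]
Since $r+ab/r\le a+b$, the arithmetic--geometric mean inequality bounds this product by $(a+b)^2/(4ab)$. This is Kantorovich's inequality. The validity and the condition number of the Lin--Ying system are checked in Appendix B.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Summary}

The influence function of a system lies in a multiple of the convex hull of its estimating functions. Baire's theorem makes the multiple uniform on a ball of nuisance functions, so the stochastic conditions on the system pass to that ball. Under the five conditions the ball must be Donsker. Under Huber's condition, the dual Sudakov inequality turns neighborhoods of radius $N^{-1/2}$ in an arbitrary parameter norm into neighborhoods of radius $N^{-1/4}$ in $L_2$. For two-phase sampling with known selection probabilities, both requirements are also sufficient.

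The rate of convergence is thus a poor guide to the scope of the system. Theorem \ref{thm:construct} accommodates nonparametric regression and hazard functions, because the parameter may be measured in a weak norm. Corollary \ref{cor:unknown} excludes a parameter that has an efficient $\sqrt N$-consistent estimator, for example when $\beta_m=\beta_\pi=d/3$.

\subsection{Limitation}

The lower bounds concern bounded estimating functions that are fixed as $N$ grows, and they use equicontinuity uniformly over shrinking neighborhoods of $\alpha_P$. They do not cover sieves, sample splitting, or proofs that establish equicontinuity only along the sequence $\hat\alpha$. They show when some departure of this kind is needed.

The systems of Theorem \ref{thm:construct} establish sharpness and are not proposed as algorithms. In the additive hazards model we have not shown that \eqref{eq:Q} is sufficient for a Huber-valid efficient system. We also do not know whether Theorem \ref{thm:minimax} holds without a bound on the condition number.

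\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:if}]
Write $\psi_h=\psi_{\alpha_P,h}$ and $\kappa=\kappa(P)$. By the Hahn--Banach theorem, $-\ell\circ\dot\Psi_P^{-1}$ extends to a linear functional $L$ on $l^\infty(H)$ with $\|L\|\le\kappa$. The class $\{\psi_h\}$ is totally bounded in $L_2(P)$. Given $\eta>0$, partition $H$ into finitely many sets $H_j$ on which $\{\psi_h\}$ has diameter at most $\eta$, and pick $h_j\in H_j$. Put $c_j=L(1_{H_j})$. Then $\sum_j|c_j|\le\kappa$, and for every $z\in l^\infty(H)$,
\[
\Big|Lz-\sum_jc_jz(h_j)\Big|\le\kappa\max_j\sup_{h\in H_j}|z(h)-z(h_j)| .\tag{A.1}
\]
Let $\phi^\eta=\sum_jc_j\psi_{h_j}\in\kappa K(\alpha_P)$. For $S\in L_2(P)$, taking $z=P(S\psi)$ gives
\[
|L\{P(S\psi)\}-P(S\phi^\eta)|\le\kappa\eta\|S\|_2 .
\]
So $\phi^\eta$ converges in $L_2(P)$, as $\eta\to0$, to some $\phi_P\in\kappa K(\alpha_P)$ with $P(S\phi_P)=L\{P(S\psi)\}$. Taking $z=\GN\psi$ in (A.1) and using asymptotic equicontinuity gives $L(\GN\psi)=\GN\phi_P+o_P(1)$. Applying $L$ to \eqref{eq:expansion} proves the first assertion.

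For the second, write $\alpha_\epsilon=\alpha_{P_\epsilon}$. By \eqref{eq:cont}, $\|\alpha_\epsilon-\alpha_P\|=O(\epsilon)$. Conditions (4) and (5) give
\[
\dot\Psi_P(\alpha_\epsilon-\alpha_P)+o(\epsilon)=P\psi_{\alpha_\epsilon}=(P-P_\epsilon)\psi_{\alpha_\epsilon}=-\epsilon P(S\psi)+o(\epsilon).
\]
Now apply $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
\emph{Entropy.} We first show that $\U$ has $2^{-j}$-nets $\mathcal N_j\subset\U$ in $L_2(G)$ with $\log|\mathcal N_j|=o(4^j)$. The argument is the usual one based on Fano's inequality; compare \cite{yb}.

Let $r=2^{-j}$ and $N=16^j$, so that $r=N^{-1/4}$. Let $u_1,\dots,u_M\in\U(r)$ be more than $r/2$ apart. Put $\tau=64\RN(\U(r))>0$. By \eqref{eq:Q}, $\tau\to0$, and we take $j$ so large that $\tau\le1$. Under hypothesis $k$, draw $N$ pairs $(V,\xi)$ with $V\sim G$, $\xi=\pm1$ and $E(\xi\mid V)=\tau u_k(V)$. Estimate $k$ by maximizing $\PN(\xi u_l)-\tau\|u_l\|_2^2/2$ over $l$.

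The mean of this criterion is $\tau(\|u_k\|_2^2-\|u_k-u_l\|_2^2)/2$. An error therefore requires $\max_l|(\PN-P)(\xi u_l)|\ge\tau r^2/16$. By (R1), this maximum has mean at most $2r^2\RN(\U(r))$. So the error probability is at most $1/2$. The Kullback--Leibler divergence of hypothesis $k$ from the law with fair signs is at most $N\tau^2r^2=\tau^24^j$. Fano's inequality gives
\[
\log M\le2\tau^24^j+2\log2=o(4^j).
\]

Let $M_j$ be the supremum of the possible values of $M$. Halving the functions shows that $M_j\le M_{j+1}$, so every $M_j$ is finite. If $u,v\in\U$ are within $2r$ of each other, then $(u-v)/2\in\U(r)$. So the part of $\U$ within $2r$ of $v$ has an $r$-net of at most $M_j$ of its own points. Starting from $\mathcal N_0=\{0\}$, we obtain nets with $\log|\mathcal N_j|\le\sum_{i\le j}\log M_i=o(4^j)$.

\emph{The class.} Put $q_v=R\{Y-m_v(V)\}^2$. If $P\in\mathcal P_1$ has regression function $m_u$, then
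\[
c_1\|v-u\|_2^2\le P(q_v-q_u)\le c_2\|v-u\|_2^2,\qquad c_1=\sigma/32,\quad c_2=3/32 .
\]
Choose $D\ge2$ with $c_1(D-1)^2-2c_2\ge1$. Let $\F=\bigcup_{j\ge1}\F_j$, where
\[
\F_j=\{q_{v'}-q_v:v,v'\in\mathcal N_j,\ \|v'-v\|_2\le(2D+2)2^{-j}\}.
\]
Let $P$ and $P'$ correspond to $u$ and $u'$, with $\|u'-u\|_2>0$. Choose $j\ge1$ with $D2^{-j}<\|u'-u\|_2\le2D2^{-j}$, and choose $v,v'\in\mathcal N_j$ within $2^{-j}$ of $u,u'$. Then $f=q_{v'}-q_v$ belongs to $\F_j$, and
\[
Pf\ge\{c_1(D-1)^2-c_2\}4^{-j},\qquad P'f\le c_24^{-j}.
\]
Hence $\|P'-P\|_\F\ge4^{-j}\ge\|u'-u\|_2^2/(4D^2)$, which is the stated inequality.

\emph{The Donsker property.} Fix $P\in\mathcal P_1$. Put
\[
x_j=j+\log(1+|\mathcal N_j|^2),\qquad\eta_j=(x_j4^{-j})^{1/2}+x_j4^{-j},
\]
so that $\eta_j\to0$. Given $N$, let $i$ satisfy $16^i\le N<16^{i+1}$. For $j\le i$, the class $\F_j$ has $L_2(P)$ radius at most $C2^{-j}$, and $\sqrt N\ge4^j$. By (R3), $\|\GN\|_{\F_j}\le C\eta_j$ with probability at least $1-e^{-j}$.

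For $u\in\mathcal N_i$, define the countable class
\[
\mathcal E_u=\Big\{q_v-q_u:v\in\bigcup_j\mathcal N_j,\ \|v-u\|_2\le(D+2)2^{-i}\Big\}.
\]
Every member of $\F_j$ with $j>i$ is a difference of two members of one class $\mathcal E_u$. Since $|q_v-q_{v'}|\le|v-v'|$, facts (R2) and (R5) and condition \eqref{eq:Q} give $\max_u\RN(\mathcal E_u)\to0$. By (R3) with $x=x_i$ and a union bound, $\max_u\|\GN\|_{\mathcal E_u}\le o(1)+C\eta_i$ with probability at least $1-e^{-i}$. Combining the two ranges of $j$, we find for every $\epsilon>0$ that
\[
\lim_{J\to\infty}\limsup_{N\to\infty}\Pr\Big(\sup_{j>J}\|\GN\|_{\F_j}>\epsilon\Big)=0 .
\]
The class $\bigcup_{j\le J}\F_j$ is finite, so $\GN$ is asymptotically tight on $\F$ \cite[Theorem 1.5.6]{vw}. Thus $\F$ is $P$-Donsker.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:holder}]
The case $\beta>d/2$ is classical \cite[Section 2.7.1]{vw}. Let $\beta\le d/2$. Divide $[0,1]^d$ into $k=l^d$ equal cubes, where $l=\lceil N^{1/(2d)}\rceil$. Inside each cube place a rescaled copy $\chi_j$ of a fixed smooth bump with values in $[0,1]$. We have $k^{-1/2}\le\min(l^{-\beta},N^{-1/4})$. So for a small fixed $c$, all functions $ck^{-1/2}\sum_j\pm\chi_j$ belong to $\U(N^{-1/4})$. Hence
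\[
\RN(\U(N^{-1/4}))\ge ck^{-1/2}\sum_{j=1}^kE\Big|\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\chi_j(V_i)\Big| .
\]
Each normalized sum has second moment of order $1/k$ and fourth moment $O(k^{-2})$. By H\"older's inequality, its first absolute moment is at least $ck^{-1/2}$. So \eqref{eq:Q} fails.

For the last assertion, let $h_{jk}$, with $j\ge0$ and $0\le k<2^j$, be the Haar functions on $[0,1]$ with values $0$ and $\pm1$. Put $e_j=1/\{(j+2)\log(j+2)\}$. Let $\U$ consist of the functions
\[
\frac15\Big(t_0+\sum_{j,k}t_{jk}\,e_j2^{-j/2}h_{jk}\Big),\qquad|t_0|\le1,\quad|t_{jk}|\le1 .
\]
This is the unit ball of a Banach space, normed by the supremum of the coefficients $t$. Its members are bounded by $1$, it is compact in the uniform norm, and its span contains the Haar basis. So A.\ref{a:space} and A.\ref{a:dense} hold. The expected supremum of the Brownian bridge over $\U$ is at least $c\sum_je_j=\infty$, so $\U$ is not Donsker.

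Level $j$ contributes at most $\min\{r2^{j/2},\,e_j,\,e_j\sqrt N2^{-j/2}\}$ to $\RN(\U(r))$. The three bounds come from the dimension of the level, the sum over its coefficients, and its uniform norm. The constant term contributes at most $r$. Take $r=N^{-1/4}$ and $J=\frac12\log_2N$. Use the three bounds for $j<J/2$, for $J/2\le j\le2J$ and for $j>2J$, respectively. The total is $O(2^{-J/4})+O(1/\log J)$, so \eqref{eq:Q} holds.
\end{proof}

\section*{Appendix B}

\begin{proof}[Verification of the Lin--Ying system in Theorem \ref{thm:minimax}]
Following \cite[Section 4]{hu}, let $\alpha=(\vartheta,\Lambda)$, where $\Lambda$ is a signed measure on $[0,1]$, and let
\[
\psi_{\alpha,h}=\Delta\{h_1Z+h_2(T)\}-\int_{[0,T]}\{h_1Z+h_2(t)\}\{d\Lambda(t)+Z\vartheta\,dt\}.
\]
Here $|h_1|\le1$, and $h_2$ has uniform norm and total variation at most $1$. The norm of $\alpha$ is $|\vartheta|+\sup_{h_2}|\int h_2\,d\Lambda|$. Let $\Lz$ be the set on which $|\vartheta|$ and the total variation of $\Lambda$ are at most $M$. The Lin--Ying estimator solves the equations exactly. The total variation of $\hat\Lambda$ is at most $1/\PN1\{T\ge1\}+|\hat\theta|$. So if $M$ is large in terms of $b$ and $\sigma$, the estimator lies in $\Lz$ with probability tending to one.

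For fixed $(Z,\Delta)$, the functions $\psi_{\alpha,h}$ are uniformly bounded and have uniformly bounded variation in $T$. This gives (1) and (3). The bound $|\psi_{\alpha,h}-\psi_{\alpha',h}|\le C\|\alpha-\alpha'\|$ gives (5). The map $\alpha\mapsto P\psi_\alpha$ is affine and vanishes at $\alpha_P=(\theta,\lambda\,dt)$. With $y_+=y_0+y_1$, its linear part is
\[
\dot\Psi_P(\vartheta,\Lambda)h=-\int(h_1y_1+h_2y_+)\,d\Lambda-\vartheta\int(h_1+h_2)y_1\,dt .
\]
The index $(1,-y_1/y_+)$ gives $-\vartheta\int y_0y_1/y_+$, and this integral is at least $\sigma/2$. The index $(0,h_2/y_+)$ gives $-\int h_2\,d\Lambda-\vartheta\int h_2y_1/y_+$. Both indices lie in a multiple of $H$ that depends only on $\sigma$. Hence $\|\alpha\|\le C\|\dot\Psi_P\alpha\|_H$, with $C$ depending only on $\sigma$. Since the map is affine, this proves (2), (4) and $\sup_P\kappa(P)<\infty$.
\end{proof}

\end{document}
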